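\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\essup}{ess\,sup}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{The Price of 1-Bit Measurements in Quickest Change Detection: A Sharp Factor $\e$ for Log-Concave Log-Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much longer it takes to detect a change from one bit per sample than from the raw samples. For arbitrary pre- and post-change distributions, the ratio of the optimal delays is unbounded. Over all pairs whose log-likelihood ratio has a log-concave density, we show that its worst value for large average run length (ARL) is exactly $\e$. The key inequality states that comparing the log-likelihood ratio with its post-change mean retains at least $1/\e$ of the Kullback-Leibler divergence, whatever the size of the change. For known distributions in this class and every ARL, the CUSUM test on this bit has worst-case delay at most $\e J+90$, where $J$ is the optimal unquantized delay. No adaptive 1-bit policy can guarantee a smaller factor. For an unknown parameter in a compact interval of a scalar log-concave exponential family, a closed-form threshold rule achieves a factor of at most $\e+o(1)$. We also prove the asymptotic bound $\e$ for known Poisson distributions.
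\end{abstract}

\section{Introduction}
In quickest change detection, a data stream switches from one distribution to another at an unknown time, and an alarm should follow soon after the switch but rarely precede it. For known distributions, Page's cumulative sum (CUSUM) test~\cite{page} is exactly optimal~\cite{moustakides}. At a large average run length (ARL) $\gamma$, its delay is asymptotic to $\log\gamma/D$, where $D$ is the Kullback-Leibler (KL) divergence of the post-change distribution from the pre-change one~\cite{lorden}.

If the sensor can only report quantized samples, the divergence of its output takes the place of $D$, and the best quantizers threshold the likelihood ratio~\cite{tsitsiklis,mei}. Xie and Cardone~\cite{xc} recently treated a 1-bit sensor with adaptive thresholds and an unknown post-change parameter. Their AQuTe-CUSUM procedure attains the optimal first-order delay $\log\gamma/\KL_M$, where $\KL_M$ is the largest divergence of a thresholded sample. This settles the comparison among 1-bit procedures. It leaves aside what is lost by building a 1-bit sensor in the first place, which is measured by $D/\KL_M$. The maximizing threshold also has to be found numerically, and~\cite{xc} asks for an efficient substitute with a delay guarantee.

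The loss has been studied in particular models. For Gaussian mean shifts, $\KL_M/D$ tends to the classical value $2/\pi$ as the shift vanishes (see~\cite{mei}). For Gaussian and exponential data, one bit keeps half of the Chernoff information~\cite{cv}. For general pairs, the results are negative. Bhatt, Nazer, Ordentlich and Polyanskiy~\cite[Prop.~5]{bnop} show that $\KL_M/D$ can be arbitrarily small at every value of $D$, while noting that a constant fraction survives under certain restrictions. Pensia, Jog and Loh~\cite{pjl} prove reverse data-processing inequalities for symmetric divergences, with a logarithmic loss that is unavoidable for the Hellinger distance. We know of no sharp constant for $\KL_M/D$ over a shape-constrained class.

In this work, we find that constant when the log-likelihood ratio has a log-concave density, as it does in every exponential family whose natural statistic has a log-concave density. The constant is $1/\e$, and one obtains it by placing the threshold at the post-change mean.

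The number $1/\e$ comes from Gr\"unbaum's inequality~\cite{grunbaum}: a log-concave variable exceeds its mean with probability at least $1/\e$. The same fact shows that a posted price earns $1/\e$ of the mean of a valuation with increasing hazard rate~\cite{dry}. Transferred to our problem, that argument gives only $\KL_M\ge(D-1)/\e$. This is vacuous for $D\le1$, and both experiments in~\cite{xc} have $D\approx1/8$. Our main step is that $D$ is at most the \emph{order-2 R\'enyi divergence of the bit}, which gives a multiplicative bound at every scale. A second argument converts it into a comparison of delays at every ARL.

The results are organized as follows.
\begin{enumerate}
\item Section~\ref{sec:setup} describes the model. Theorem~\ref{thm:ratio} identifies $D/\KL_M$ as the limiting ratio of the optimal delays.
\item Section~\ref{sec:main} gives the procedure, the divergence inequality (Theorem~\ref{thm:kl}), the delay bound for known distributions at every ARL (Theorem~\ref{thm:delay}), and an asymptotic version for an unknown scalar parameter (Theorem~\ref{thm:unknown}).
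\item Section~\ref{sec:ex} treats Gaussian, exponential and Poisson data. The exponential model shows that $\e$ is sharp.
\end{enumerate}

\section{Problem Setup and Preliminaries}\label{sec:setup}
The samples $X_1,X_2,\ldots$ are independent, with law $Q$ up to time $\kappa\ge0$ and law $P\ll Q$ afterwards. We write $\Pro_\kappa,\E_\kappa$ for this model, where $\kappa=\infty$ means no change, and $\E_P,\E_Q$ for expectations over one sample. Let
\[
Z=\log\frac{\mathrm dP}{\mathrm dQ}(X),\qquad D=\E_P[Z],
\]
and suppose that $0<D<\infty$. The value of $Z$ at $X_t$ is $Z_t$.

A 1-bit procedure observes $B_t=\mathbf 1\{X_t\in A_t\}$, where the measurable set $A_t$ may depend on $B_1,\ldots,B_{t-1}$. Half-lines give the thresholds of~\cite{xc}. Let $\cF_t$ be generated by the observations up to time $t$. A stopping time $T$ has ARL $\E_\infty[T]$ and worst-case average detection delay
\[
\WADD(T)=\sup_{\kappa\ge0}\essup\E_\kappa[(T-\kappa)^+\mid\cF_\kappa].
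\]
For $\gamma>1$, let $J_1(\gamma)$ be the infimum of the WADD over 1-bit procedures with ARL at least $\gamma$. Let $J(\gamma)$ be the same infimum over procedures that observe the $X_t$. Both classes may use $P$ and $Q$. For a set $A$ with $p=P(A)$ and $q=Q(A)$, put
\[
\KL(A)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},
\]
and let $\KL_M=\sup_A\KL(A)$.

We use two classical results.
\begin{itemize}
\item Lorden~\cite{lorden}: $J(\gamma)\sim\log\gamma/D$ as $\gamma\to\infty$.
\item Moustakides~\cite{moustakides}: if $Z$ has no atoms under $Q$, then $J(\gamma)=\E_0[N]$. Here $R_0=0$,
\begin{equation}\label{eq:full}
R_t=R_{t-1}^++Z_t,\quad N=\inf\{t\ge1:R_t\ge H\},
\end{equation}
and $H\in\mathbb R$ is chosen so that $\E_\infty[N]=\gamma$.
\end{itemize}

The next statement is essentially known~\cite{lai,mei,xc}. We include a proof because our sets $A_t$ are unrestricted.

\begin{theorem}[Limiting Delay Ratio]\label{thm:ratio}
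As $\gamma\to\infty$, we have $J_1(\gamma)/J(\gamma)\to D/\KL_M$.
\end{theorem}
\begin{proof}
Lorden's theorem for the bits of a fixed, nearly optimal set gives $\limsup J_1(\gamma)/\log\gamma\le1/\KL_M$.

Conversely, take a 1-bit procedure with ARL at least $\gamma$ and WADD $d<\infty$. On $\{T>\kappa\}$, let $\Lambda$ be the log-likelihood ratio of $B_{\kappa+1},\ldots,B_T$. Its increments have conditional mean at most $\KL_M$ and conditional absolute mean at most $\KL_M+2$. Hence $\E_\kappa[\Lambda\mid\cF_\kappa]\le d\,\KL_M$. For $\lambda>0$, a change of measure and Jensen's inequality give, on $\{T>\kappa\}$,
\begin{align*}
\E_\infty[\e^{-\lambda(T-\kappa)}\mid\cF_\kappa]
&\ge\E_\kappa[\e^{-\lambda(T-\kappa)-\Lambda}\mid\cF_\kappa]\\
&\ge\e^{-(\lambda+\KL_M)d}.
\end{align*}
Integrating over $\{T>\kappa\}$ and summing over $\kappa$ yields $1/\lambda\ge\gamma\e^{-(\lambda+\KL_M)d}$. Let $\gamma\to\infty$ and then $\lambda\to0$ to obtain $\liminf J_1(\gamma)/\log\gamma\ge1/\KL_M$.
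\end{proof}

\section{Proposed Method}\label{sec:main}
We quantize with the set $A=\{Z>D\}$. In a scalar natural exponential family, $Z$ is affine in $X$, so this amounts to comparing $X$ with its post-change mean. Let $p=P(A)$ and $q=Q(A)$. The log-likelihood ratio $\zeta$ of the bit equals $b$ on $A$ and $-a$ on $A^c$, where
\[
b=\log\frac pq,\qquad a=\log\frac{1-q}{1-p}.
\]
Put $x=a+b$, $K=\E_P[\zeta]=\KL(A)$ and $K'=-\E_Q[\zeta]$. We repeatedly use the functions
\[
f(s)=\e^s-1-s,\qquad g(s)=\e^{-s}-1+s,
\]
which are nonnegative on $\mathbb R$ and increasing on $[0,\infty)$. The procedure is Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Mean-Threshold CUSUM}\label{alg}
\begin{algorithmic}[1]
\Require Distributions $P,Q$ and target ARL $\gamma>1$.
\State Let $\nu>0$ solve $f(\nu)=K'\gamma$, and set $S_0=0$.
\For{$t=1,2,\ldots$}
\State Observe $B_t=\mathbf 1\{Z_t>D\}$ and set $\zeta_t=xB_t-a$.
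\State Set $S_t=(S_{t-1}+\zeta_t)^+$.
\State If $S_t\ge\nu$, stop and output $T=t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as}
$P$ and $Q$ are mutually absolutely continuous, and $Z$ has a log-concave density under $P$.
\end{assumption}

Linear images of log-concave densities are log-concave~\cite{prekopa}. The assumption therefore holds for any two distinct members of an exponential family whose natural statistic has a log-concave density on $\mathbb R^n$. Examples are Gaussian mean shifts, and scale changes of exponential, Rayleigh, Weibull and gamma data, the last with shape at least one.

For the Poisson model we also need the \emph{lattice case}. There, $P$ and $Q$ are mutually absolutely continuous and $Z=z_0+\lambda Y$, where $\lambda>0$ and $Y$ has a log-concave mass function on an interval of integers. In both cases, the upper and lower tail probabilities are log-concave.

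The first lemma is a standard comparison from reliability theory~\cite{bp}.

\begin{lemma}[One-Sided Bound]\label{lem:tail}
Let $W\ge0$ have finite mean $m$, and let $G(w)=\Pr(W\ge w)$. Suppose that either
\begin{itemize}
\item[(i)] $G$ is log-concave on $[0,\infty)$, $s\in\mathbb R$, and $M=\E[\e^{sW}]$; or
\item[(ii)] $W$ is integer-valued, $G$ is log-concave on $\{0,1,\ldots\}$, $s>-1$, and $M=\E[(1+s)^W]$.
\end{itemize}
If $M<\infty$, then $1/M\ge1-sm$.
\end{lemma}
\begin{proof}
Since $G(0)=1$, log-concavity gives $G(w+v)\le G(w)G(v)$. Integrating over $v>0$, or summing over $v\ge1$, gives $\E[(W-w)^+]\le mG(w)$. In case (i), Taylor's formula yields
\begin{align*}
M&=1+sm+s^2\int_0^\infty\e^{sw}\,\E[(W-w)^+]\,\mathrm dw\\
&\le1+sm+sm(M-1)=1+smM,
\end{align*}
because $s\int_0^\infty\e^{sw}G(w)\,\mathrm dw=M-1$. In case (ii), the same identities hold with the integrals against $\e^{sw}$ replaced by sums over $w\ge1$ against $(1+s)^{w-1}$.
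\end{proof}

\begin{lemma}[Tangent and Secant Bounds]\label{lem:line}
Under Assumption~\ref{as}, let $C=\{Z>c\}$ and let $\ell$ be the tangent line to $z\mapsto\e^z$ at $c$. In the lattice case, let $z_-<z_+$ be adjacent atoms of $Z$, let $C=\{Z\ge z_+\}$, and let $\ell$ be the affine function that agrees with $\e^z$ at $z_-$ and $z_+$. If $0<P(C)<1$, then
\begin{equation}\label{eq:line}
\frac{P(C)^2}{Q(C)}+\frac{P(C^c)^2}{Q(C^c)}\ge\ell(D).
\end{equation}
\end{lemma}
\begin{proof}
We claim that, for both $V=C$ and $V=C^c$,
\begin{equation}\label{eq:cell}
\frac{P(V)}{Q(V)}=\frac1{\E_P[\e^{-Z}\mid V]}\ge\ell\big(\E_P[Z\mid V]\big).
\end{equation}
The equality follows from $\mathrm dQ=\e^{-Z}\mathrm dP$, and it shows that the conditional exponential moment is finite.

Under Assumption~\ref{as}, write $Z=c+W$ on $C$ and $Z=c-W$ on $C^c$. Lemma~\ref{lem:tail}(i), applied conditionally with $s=-1$ and $s=1$ respectively, gives the lower bound $\e^c(1\pm m)=\ell(c\pm m)$.

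In the lattice case, write $Z=z_++\lambda W$ on $C$ and $Z=z_--\lambda W$ on $C^c$. Lemma~\ref{lem:tail}(ii) with $s=\e^{\mp\lambda}-1$ gives the lower bound $\e^{z_\pm}\pm m(\e^{z_+}-\e^{z_-})=\ell(z_\pm\pm\lambda m)$.

This proves~\eqref{eq:cell}. The same affine function $\ell$ serves both cells, so averaging with weights $P(V)$ gives~\eqref{eq:line}.
\end{proof}

The logarithm of the left side of~\eqref{eq:line} is the order-2 R\'enyi divergence of the bit. To compare it with the KL divergence, define, for $r\in[0,1]$, $s>0$ and $y=1-\e^{-s}$,
\begin{align}
k(r,s)&=rs+\log(1-ry)=\sum_{n\ge2}(r-r^n)\frac{y^n}n\label{eq:k1}\\
&=r(1-r)\sum_{n\ge2}(1+r+\cdots+r^{n-2})\frac{y^n}n.\label{eq:k2}
\end{align}
In the same variable,
\begin{equation}\label{eq:series}
g(s)=\sum_{n\ge2}\frac{y^n}n,\qquad f(s)=\sum_{n\ge2}(n-1)\frac{y^n}n,
\end{equation}
and therefore
\begin{equation}\label{eq:sandwich}
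r(1-r)g(s)\le k(r,s)\le r(1-r)f(s).
\end{equation}

\begin{lemma}[Binary Divergences]\label{lem:binary}
Let $C$ be any set with $0<Q(C)<P(C)=r<1$, and let $s=\log\frac{P(C)Q(C^c)}{Q(C)P(C^c)}$. Then $\KL(C)=k(r,s)$ and
\begin{align*}
\log\Big(\frac{P(C)^2}{Q(C)}+\frac{P(C^c)^2}{Q(C^c)}\Big)&=k(r,s)+k(1-r,s)\\
&\le\frac{\KL(C)}{\min\{r,1/2\}}.
\end{align*}
\end{lemma}
\begin{proof}
We have $P(C^c)/Q(C^c)=1-ry$ and $P(C)/Q(C)=\e^s(1-ry)$. This gives $\KL(C)=k(r,s)$. It also shows that the argument of the logarithm is $\e^s(1-ry)(1-(1-r)y)$, which gives the second identity.

If $r\ge1/2$, then $k(1-r,s)\le k(r,s)$ by~\eqref{eq:k2}. By~\eqref{eq:k1}, $k(r,s)/r$ decreases in $r$. So if $r\le1/2$, then $k(1-r,s)\le\frac{1-r}rk(r,s)$.
\end{proof}

\begin{theorem}[Divergence of One Bit]\label{thm:kl}
Under Assumption~\ref{as}, the set $A=\{Z>D\}$ satisfies $1/\e\le p\le1-1/\e$ and
\begin{equation}\label{eq:main}
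D\le\log\Big(\frac{p^2}q+\frac{(1-p)^2}{1-q}\Big)\le\frac{K}{\min\{p,1/2\}}\le\e K.
\end{equation}
In particular, $\KL_M\ge D/\e$.
\end{theorem}
\begin{proof}
The bounds on $p$ are Gr\"unbaum's inequality. Indeed, if $F$ is the distribution function of $Z$ under $P$, then $F(Z)$ is uniform and $\log F$ is concave. Hence $\log F(D)\ge\E_P[\log F(Z)]=-1$, and the same holds for $1-F$.

Lemma~\ref{lem:line} with $c=D$ gives the first inequality in~\eqref{eq:main}, since then $\ell(D)=\e^D$. As $Z>0$ on $A$, we have $0<q<p$, and Lemma~\ref{lem:binary} gives the second.
\end{proof}

Theorems~\ref{thm:ratio} and~\ref{thm:kl} bound the delay ratio for a fixed pair as $\gamma\to\infty$. For a weak change, this limit says little until $\gamma$ is much larger than $1/D$. We now derive a bound that holds for all $\gamma$ and all pairs in the class. It rests on the following identities, valid for every real $s$:
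\begin{equation}\label{eq:drift}
\begin{aligned}
\E_Q[f(s+\zeta)]&=f(s)+K',\\
\E_P[g(s+\zeta)]&=g(s)+K,\\
\E_P[g(s+Z)]&=g(s)+D.
\end{aligned}
\end{equation}
The next lemma is an inequality form of the classical Wald approximations for CUSUM (see~\cite{siegmund}).

\begin{lemma}[ARL and WADD of Algorithm~\ref{alg}]\label{lem:cusum}
Under Assumption~\ref{as}, $\E_\infty[T]\ge\gamma$ and $K\cdot\WADD(T)\le g(\nu+x)$.
\end{lemma}
\begin{proof}
Since $f(s^+)\le f(s)$, the process $f(S_t)-K't$ is a $\Pro_\infty$-supermartingale by~\eqref{eq:drift}. The time $T$ is almost surely finite, so optional stopping and Fatou's lemma give $K'\gamma=f(\nu)\le K'\,\E_\infty[T]$.

Next, $a+S_t\ge a+S_{t-1}+\zeta_t\ge0$. Hence $g(a+S_t)-Kt$ is a $\Pro_\kappa$-submartingale for $t\ge\kappa$. Up to time $T$ we have $S_t\le\nu+b$, and optional stopping gives $K\,\E_\kappa[(T-\kappa)^+\mid\cF_\kappa]\le g(a+\nu+b)$.
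\end{proof}

We next show that the optimal unquantized test has to accumulate almost as much evidence as Algorithm~\ref{alg}.

\begin{lemma}[Lower Bound on the Unquantized Delay]\label{lem:lower}
Under Assumption~\ref{as}, for every $\gamma>1$ there is $u\ge0$ such that $g(u)\le DJ(\gamma)$ and $\nu\le u+x$.
\end{lemma}
\begin{proof}
Consider the optimal test~\eqref{eq:full}. Let $\Sigma_n=Z_1+\cdots+Z_n$, let $\sigma$ be the first $n\ge1$ with $\Sigma_n\ge H$ or $\Sigma_n\le0$, and put
\[
u=\log\frac{\Pro_0(\Sigma_\sigma\ge H)}{\Pro_\infty(\Sigma_\sigma\ge H)}.
\]
The test restarts after each unsuccessful cycle. So under both measures, $R_N$ has the law of $\Sigma_\sigma$ given $\Sigma_\sigma\ge H$. Wald's likelihood ratio identity then gives
\begin{equation}\label{eq:u}
\E_\infty[\e^{R_N}]=\e^u,\qquad\E_0[\e^{-R_N}]=\e^{-u}.
\end{equation}

\emph{Step 1. The delay.} By~\eqref{eq:drift} and $g(s^+)\le g(s)$, the process $g(R_t)-Dt$ is a $\Pro_0$-supermartingale. Thus $\E_0[g(R_N)]\le DJ(\gamma)$. Since $g(s)$ is a convex function of $\e^{-s}$, Jensen's inequality and~\eqref{eq:u} give $g(u)\le DJ(\gamma)$.

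Because $f(\nu)=K'\gamma$, it remains to show that $u\ge0$ and $K'\gamma\le f(u+x)$.

\emph{Step 2. The ARL when $H>0$.} Here $u\ge H$ by~\eqref{eq:u}. Define $\phi(L)=f(a+(\log L)^+)$ for $0<L\le\e^{H+b}$, and continue $\phi$ along its tangent for larger $L$. Then $\phi$ is convex and nondecreasing, with slope at most $\beta=\e^a-\e^{-H-b}$.

The conditional $Q$-expectation of $\e^Z$ given the bit is $\e^\zeta$. So for $0\le s<H$, Jensen's inequality gives
\begin{align*}
\E_Q[\phi(\e^{s+Z})]&\ge\E_Q[\phi(\e^{s+\zeta})]=\E_Q[f(a+(s+\zeta)^+)]\\
&\ge\E_Q[f(a+s+\zeta)]=\phi(\e^s)+K',
\end{align*}
where we used $s+\zeta<H+b$ and $a+s+\zeta\ge0$. Since $\phi(\e^s)=\phi(\e^{s^+})$, the process $\phi(\e^{R_{t\wedge N}})-K'(t\wedge N)$ is a $\Pro_\infty$-submartingale. Using $R_{t\wedge N}\le R_N$, $R_N\ge H$ and~\eqref{eq:u}, we obtain
\[
K'\gamma\le\E_\infty[\phi(\e^{R_N})]\le f(a+H)+\beta(\e^u-\e^H).
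\]
Now $f(a+H)\le f(x+H)$. Also, $u-H\le\e^{u-H}-1$ gives
\[
f(x+u)-f(x+H)\ge(\e^x-\e^{-H})(\e^u-\e^H),
\]
and $\e^x-\e^{-H}=\e^b\beta\ge\beta$. Hence $K'\gamma\le f(u+x)$.

\emph{Step 3. The ARL when $H\le0$.} Here $\sigma=1$ and $N$ is geometric. We have $u\ge0$ because $P(Z\ge H)\ge Q(Z\ge H)$. Moreover, $\gamma=\e^u/P(Z\ge H)\le\e^u/p$. Lemma~\ref{lem:binary}, applied to $A^c$ with $P$ and $Q$ exchanged, gives $K'=k(1-q,x)$. This is at most $pf(x)$ by~\eqref{eq:sandwich}. Hence $K'\gamma\le\e^uf(x)\le f(u+x)$.
\end{proof}

\begin{theorem}[Delay at Every ARL]\label{thm:delay}
Under Assumption~\ref{as}, for every $\gamma>1$, Algorithm~\ref{alg} has ARL at least $\gamma$ and satisfies
\begin{align}
\sqrt{\WADD(T)}&\le\sqrt{\frac{J(\gamma)}{\min\{p,1/2\}}}+4.15,\label{eq:root}\\
\WADD(T)&\le\e\,J(\gamma)+90.\label{eq:add}
\end{align}
Conversely, for every $c<\e$, some pair satisfying Assumption~\ref{as} has $\lim_{\gamma\to\infty}J_1(\gamma)/J(\gamma)>c$.
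\end{theorem}
\begin{proof}
Write $J=J(\gamma)$. Lemmas~\ref{lem:cusum} and~\ref{lem:lower} give the ARL bound and
\begin{equation}\label{eq:comb}
K\cdot\WADD(T)\le g(u+2x),\qquad g(u)\le DJ.
\end{equation}
By~\eqref{eq:sandwich} and the bounds on $p$,
\begin{equation}\label{eq:gx}
\frac{g(x)}K\le\frac1{p(1-p)}\le\frac{\e^2}{\e-1}<4.301.
\end{equation}

\emph{Step 1. Proof of~\eqref{eq:root}.} By~\eqref{eq:series}, $g(s)\le y^2/(2(1-y))$, that is, $2gg''\le(g')^2$. So $\sqrt g$ is concave on $[0,\infty)$, and hence subadditive. From~\eqref{eq:comb} and~\eqref{eq:gx},
\begin{equation}\label{eq:root2}
\sqrt{\WADD(T)}\le\sqrt{DJ/K}+4.15.
\end{equation}
Theorem~\ref{thm:kl} now gives~\eqref{eq:root}.

\emph{Step 2. Proof of~\eqref{eq:add}.} Suppose first that $x\ge1/4$. Since $g'\le1$ and $x/g(x)$ is decreasing,
\[
\WADD(T)\le\frac{DJ+2x}K\le\e J+\frac{4.301}{2g(1/4)}<\e J+75.
\]
Suppose next that $x<1/4$. Theorem~\ref{thm:kl}, Lemma~\ref{lem:binary} and~\eqref{eq:sandwich} give
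\begin{equation}\label{eq:small}
\frac DK\le1+\frac{k(1-p,x)}{k(p,x)}\le1+\frac{f(x)}{g(x)}.
\end{equation}
The ratio $f/g$ is increasing, because the ratio of the coefficients in~\eqref{eq:series} is. Its value at $1/4$ is below $1.19$, so $D/K<2.19$. By~\eqref{eq:root2} and the Cauchy-Schwarz inequality,
\[
\WADD(T)\le\e J+\frac{4.15^2}{1-2.19/\e}<\e J+90.
\]

The converse follows from Theorem~\ref{thm:ratio} and Proposition~\ref{prop:exp} below.
\end{proof}

We turn to the setting of~\cite{xc}, where the post-change parameter $\theta_1$ is unknown. Let $P_\theta$ have density $h(\xi)\e^{\theta\xi-\psi(\theta)}$ on $\mathbb R$, with $h$ log-concave. Let $Q=P_{\theta_0}$ and $\theta_1\in\Theta_1$, where $\Theta_1$ is a compact interval that excludes $\theta_0$. Both $\theta_0$ and $\Theta_1$ lie in the interior of the natural parameter space.

Put $G(\theta,\tau)=P_\theta(X>\tau)$ and $B_t=\mathbf 1\{X_t>\tau_t\}$. Fix a window size $w$ and any $\tau_1,\ldots,\tau_w\in\psi'(\Theta_1)$. For $t>w$, place the threshold at the fitted mean:
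\begin{align*}
\hat\theta_{t-1}&=\arg\min_{\theta\in\Theta_1}\Big|\sum_{s=t-w}^{t-1}\big(B_s-G(\theta,\tau_s)\big)\Big|,\\
\tau_t&=\psi'(\hat\theta_{t-1}).
\end{align*}
Let $\hat\zeta_t$ be the log-likelihood ratio of $B_t$ for $\hat\theta_{t-1}$ against $\theta_0$. Set $\hat S_w=0$ and $\hat S_t=(\hat S_{t-1}+\hat\zeta_t)^+$, and stop at the first time $\hat T$ with $\hat S_{\hat T}\ge\log\gamma$.

\begin{theorem}[Unknown Post-Change Parameter]\label{thm:unknown}
In this model, $\E_\infty[\hat T]\ge\gamma$. If $w\to\infty$ and $w=o(\log\gamma)$ as $\gamma\to\infty$, then for each $\theta_1\in\Theta_1$,
\[
\WADD(\hat T)\le(\e+o(1))\,J(\gamma),
\]
where $J(\gamma)$ is the optimal delay with raw data and known $\theta_1$.
\end{theorem}
\begin{proof}
Apart from the use of Theorem~\ref{thm:kl}, we follow the window-limited analysis of~\cite{xmx,xc}. Let $L_w=0$ and $L_t=(1+L_{t-1})\e^{\hat\zeta_t}$. Then $L_t-(t-w)$ is a $\Pro_\infty$-martingale, and $L_t\ge\e^{\hat S_t}$ whenever $\hat S_t>0$. Optional stopping gives the ARL bound.

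\emph{Step 1. Drift.} The compact set $\psi'(\Theta_1)$ lies in the interior of the support. So on $(\Theta_1\cup\{\theta_0\})\times\psi'(\Theta_1)$, the function $G$ is Lipschitz and bounded away from $0$ and $1$, and
\[
\partial_\theta G(\theta,\tau)=\mathrm{Cov}_\theta(X,\mathbf 1\{X>\tau\})\ge c>0.
\]
In particular, $|\hat\zeta_t|\le C_1$ for a constant $C_1$.

Let $t>\kappa+w$ and $M=\sum_{s=t-w}^{t-1}(B_s-G(\theta_1,\tau_s))$. The definition of the estimator gives $cw|\hat\theta_{t-1}-\theta_1|\le2|M|$. As $M$ is a sum of martingale differences, $\E_\kappa[M^2\mid\cF_{t-w-1}]\le w/4$. Moreover, $\E_\kappa[\hat\zeta_t\mid\cF_{t-1}]$ is a Lipschitz function of $\hat\theta_{t-1}$ whose value at $\theta_1$ is $K$. Therefore, for a constant $C_2$,
\[
\E_\kappa[\hat\zeta_t\mid\cF_{t-w-1}]\ge K_w:=K-C_2/\sqrt w.
\]

\emph{Step 2. Delay.} Let $U_n=\sum_{i=1}^n\hat\zeta_{\kappa+w+i}$, let $\eta$ be the first $n$ with $U_n\ge\log\gamma$, and put $\eta_m=\eta\wedge m$. Then $(\hat T-\kappa)^+\le\eta+w$. The event $\{\eta_m+w\ge i\}$ belongs to $\cF_{\kappa+i-1}$, so Step~1 gives
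\begin{align*}
K_w\,\E_\kappa[\eta_m+w\mid\cF_\kappa]&\le\E_\kappa[U_{\eta_m+w}\mid\cF_\kappa]\\
&\le\log\gamma+(w+1)C_1.
\end{align*}
Letting $m\to\infty$ gives $\WADD(\hat T)\le(1+o(1))\log\gamma/K$. Theorem~\ref{thm:kl} and Lorden's theorem complete the proof.
\end{proof}

In this model, AQuTe-CUSUM obeys the same bound whenever its first-order guarantee~\cite[Thm.~2]{xc} applies and its threshold range contains the post-change mean.

\begin{remark}
For weak changes, the factor improves to $2$. Indeed, $g(x)\le4.301D$ by~\eqref{eq:gx}, so~\eqref{eq:small} gives $D/K\le2+o(1)$ uniformly as $D\to0$. If $Z$ has a Laplace distribution under $P$, then $p=1/2$ and Lemma~\ref{lem:tail} is an equality on both cells. In that case $K=D/2$ exactly.
\end{remark}

\begin{remark}
Log-concavity of the two data densities cannot replace Assumption~\ref{as}. Let $Q$ have density $\xi\e^{-\xi}$ on $(0,\infty)$ and distribution function $F$, and let $P$ be its shift by $\theta\in(0,1)$. The likelihood ratio is nondecreasing, so half-lines are optimal. Bounding KL by $\chi^2$ gives
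\[
\KL_M\le\sup_{\tau>0}\frac{(\theta\tau\e^{\theta-\tau})^2}{F(\tau)(1-F(\tau))}=O(\theta^2).
\]
On the other hand, $D=\E_Q[\theta/X-\log(1+\theta/X)]$, because $\E_Q[1/X]=1$. Since $\E_Q[X^{-2}]=\infty$, Fatou's lemma gives $D/\theta^2\to\infty$ as $\theta\to0$. Thus $D/\KL_M\to\infty$.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Gaussian Distribution}
Let $Q=\mathcal N(\theta_0,1)$, $P=\mathcal N(\theta_1,1)$ and $d=|\theta_1-\theta_0|>0$. The threshold is $\theta_1$, so $p=1/2$. With $\Phi$ the standard normal distribution function, Theorem~\ref{thm:kl} reads
\[
K=-\tfrac12\log\big(4\Phi(d)\Phi(-d)\big)\ge d^2/4.
\]
By~\eqref{eq:root}, the delay is at most $(\sqrt{2J(\gamma)}+4.15)^2$ for every $d$ and $\gamma$. For the shift $d=0.5$ used in~\cite{xc}, $K/D\approx0.634$.

\subsection{Exponential Distribution}
Large increases of scale are the extremal case.

\begin{proposition}\label{prop:exp}
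Let $Q$ and $P$ be exponential with means $1$ and $1+\alpha$. Then $D/\KL_M\to\e$ as $\alpha\to\infty$.
\end{proposition}
\begin{proof}
Assumption~\ref{as} holds, and $D=\alpha-\log(1+\alpha)$. Take any set $C$ with $0<P(C)<1$. After complementing it if necessary, $r=P(C)\ge Q(C)$. By the Neyman-Pearson lemma, an upper half-line minimizes $Q(C)$ given $r$, so $Q(C)\ge r^{1+\alpha}$. Hence
\[
\KL(C)\le r\log\frac r{Q(C)}\le\alpha r\log\frac1r\le\frac\alpha\e.
\]
Together with Theorem~\ref{thm:kl}, this gives $D/\e\le\KL_M\le\alpha/\e$.
\end{proof}

\subsection{Poisson Distribution}
On a lattice, the probability of exceeding the mean can be below $1/\e$. For Poisson data, it is enough to try two cutoffs.

\begin{proposition}\label{prop:poi}
Let $Q=\mathsf{Poi}(\mu_0)$ and $P=\mathsf{Poi}(\mu)$ with distinct positive means, and let $j=\lfloor\mu\rfloor$. One of the sets $\{X>j\}$ and $\{X\ge j\}$ has divergence at least $D/\e$. Hence $\lim_{\gamma\to\infty}J_1(\gamma)/J(\gamma)\le\e$.
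\end{proposition}
\begin{proof}
We use the classical facts that, for $n\ge1$, both $\Pr(\mathsf{Poi}(n)<n)$ and $\Pr(\mathsf{Poi}(n)>n)$ increase to $1/2$~\cite{teicher}.

Suppose that $\mu<\mu_0$, and take $C=\{X\le j\}$ in Lemma~\ref{lem:line}. The number $D$ lies between the values of $Z$ at $j+1$ and $j$, so $\ell(D)\ge\e^D$. Also, $P(C)\ge\Pr(\mathsf{Poi}(j+1)<j+1)\ge1/\e$. Lemma~\ref{lem:binary} gives $\KL(\{X>j\})=\KL(C)\ge D/\e$.

Now let $\mu>\mu_0$. Put $\lambda=\log(\mu/\mu_0)$, $\delta=\mu-j$ and $r=P(X>j)$. Then $D=\mu g(\lambda)$, and $Z=D-\delta\lambda$ at $X=j$. For $C=\{X>j\}$, by~\eqref{eq:sandwich},
\[
\log\ell(D)=D+k(1-\delta,\lambda)\ge D+\delta(1-\delta)g(\lambda).
\]
Lemmas~\ref{lem:line} and~\ref{lem:binary} therefore give
\begin{equation}\label{eq:p1}
\KL(\{X>j\})\ge\min\{r,\tfrac12\}\Big(1+\frac{\delta(1-\delta)}\mu\Big)D.
\end{equation}
For $j\ge1$ and $C=\{X\ge j\}$, we have $P(C)\ge1/2$. With $y=1-\e^{-\lambda}$,
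\begin{align*}
\log\ell(D)&=D-\delta\lambda+\log(1+\delta y)\\
&\ge D-\delta(1+\delta)g(\lambda),
\end{align*}
because $\log(1+\delta y)\ge\delta y-\delta^2y^2/2$ and $y^2/2\le g(\lambda)=\lambda-y$. Since $\mu\ge1+\delta$, the same lemmas give
\begin{equation}\label{eq:p2}
\KL(\{X\ge j\})\ge(1-\delta)D/2.
\end{equation}

Recall that $1/\e<0.368$. There are four cases.
\begin{itemize}
\item $j\ge1$ and $\delta\le1/4$. Then~\eqref{eq:p2} gives at least $3D/8$.
\item $j\ge2$ and $\delta>1/4$. For $j=2,3$, direct evaluation gives $r\ge\Pr(\mathsf{Poi}(j+\frac14)>j)>0.39$. For $j\ge4$, we have $r\ge\Pr(\mathsf{Poi}(4)>4)>0.371$. Apply~\eqref{eq:p1}.
\item $j=1$ and $\delta>1/4$. If $\delta\le1/2$, then $r>0.355$ and $\delta(1-\delta)/\mu\ge1/8$. If $\delta>1/2$, then $r>0.44$. In both cases~\eqref{eq:p1} gives at least $0.39D$.
\item $j=0$. If $r=1-\e^{-\mu}\ge1/\e$, apply~\eqref{eq:p1}. Otherwise, $\e^{-2\mu}>(1-1/\e)^2>0.39$. The log odds ratio of $\{X>0\}$ is at least $\lambda$, so~\eqref{eq:sandwich} bounds its divergence below by $r(1-r)g(\lambda)\ge\mu\e^{-2\mu}g(\lambda)>0.39D$.
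\end{itemize}
The statement on delays follows from Theorem~\ref{thm:ratio}.
\end{proof}

\section{Conclusion and Discussion}
When the log-likelihood ratio has a log-concave density and the distributions are known, reducing each sample to one bit multiplies the optimal detection delay by at most $\e$, up to an absolute additive constant. A fixed threshold at the post-change mean achieves this, and no adaptive policy improves the worst-case factor. We did not optimize the additive constant $90$.

Two questions remain open. (i) Lemma~\ref{lem:line} covers every log-concave lattice model, but we have deduced $\KL_M\ge D/\e$ only for the Poisson family, and the resulting delay bound is only asymptotic. We do not know whether the inequality holds throughout the lattice case. (ii) Conditioning on either cell preserves Assumption~\ref{as}. By the chain rule, $m$ rounds of splitting at the mean therefore retain at least the fraction $1-(1-1/\e)^m$ of $D$. The sharp fraction for $m\ge2$ bits is not determined here.

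\end{document}
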